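# When Random Initialization Replaces Noise: Shadowing and Robust Saddle Escape in Matrix Factorization with Nearly Scalar Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform curvature bound at strict saddles guarantees fast escape for noisy gradient descent, but not for plain gradient descent. We bound the difference between the two using one quantity, the finite-time shadowing constant $K$ of the trajectory. For a smooth objective and a smooth initial density, trajectories with shadowing constant at most $K$ reach second-order stationary points at the rate known for perturbed gradient descent, with $K$ entering only through a logarithm. We then show that $K$ is polynomial in the time horizon near the well-conditioned part of the invariant manifolds $W^TW-SS^T=cI$ of matrix factorization. As a consequence, small-step gradient descent from a Gaussian initialization of ordinary scale finds an $\varepsilon$-optimal rank-$k$ factorization of any matrix of operator norm at most one. The number of steps is polynomial in $k$, $1/\varepsilon$ and the logarithm of the dimension, provided both dimensions exceed a polynomial in these quantities. The guarantee survives every smooth perturbation of the objective whose gradient and Hessian are inverse-polynomially small in the same quantities.

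## 1 Introduction

Matrix factorization is the basic example of a nonconvex problem with a benign landscape. Each critical point of $J(W,S)=\frac12\|X-WS\|_F^2$ is a global minimum or a strict saddle [Baldi and Hornik, 1989]. Gradient flow conserves the imbalance $C=W^TW-SS^T$ [Arora et al., 2018; Du et al., 2018], so it moves on a level set $\mathcal M_C$. Valavi, Liu and Ramadge [2020] proved that the least Hessian eigenvalue is uniformly negative over the saddles of $\mathcal M_0$. They suggested that this curvature should govern escape times, and that the picture should persist near $\mathcal M_0$.

Curvature alone does not give an escape time. Randomly initialized gradient descent avoids strict saddles almost surely [Lee et al., 2016], yet it can need exponentially many steps to pass a sequence of them [Du et al., 2017]. Injected noise removes this difficulty, at a cost polylogarithmic in the dimension [Ge et al., 2015; Jin et al., 2017, 2021]. Fast convergence without noise has been proved for particular problems, for example by leave-one-out arguments [Chen et al., 2019] or from explicitly known stable manifolds [Gilboa et al., 2019]. Zhang et al. [2020] discuss the geometric features that such examples share.

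For matrix factorization and sensing, polynomial bounds are known from a very small initialization [Ye and Du, 2021; Stöger and Soltanolkotabi, 2021; Jiang et al., 2022]. Chen et al. [2023] study larger initializations. Conserved quantities give linear rates when they keep the trajectory away from the saddles, as they can in wide factorizations [Min et al., 2021; Zhang and Peyré, 2026].

Robustness is a separate obstacle. A random point in dimension $d$ has overlap of order $d^{-1/2}$ with the solution. An argument that tracks this overlap against arbitrary errors tolerates only errors that vanish with the dimension, as for the noisy power method [Hardt and Price, 2014].

This paper makes three contributions.

1. **A comparison theorem (Theorem 3.1).** Consider a smooth iteration with a smooth initial density. On trajectories with bounded shadowing constant, any event is at most eight times as likely as a slight enlargement of it is for the noisy iteration. Hence, up to a small probability, plain gradient descent is as fast as perturbed gradient descent unless its shadowing constant is large (Corollary 3.1).
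2. **Two bounds on the shadowing constant.** It is polynomial in the horizon if the Hessian increases along the trajectory (Lemma 3.1). It is also polynomial near the well-conditioned part of each manifold $\mathcal M_{cI}$ (Lemma 3.4).
3. **A robust escape theorem (Theorem 3.3).** Starting near these manifolds, gradient descent on $J+g$ nearly minimizes $J$ in time polylogarithmic in the dimension. Here $g$ is any smooth perturbation with small gradient and Hessian, and the tolerance depends on the dimension only logarithmically. No rank or spectral gap assumption is made on $X$. For $c$ near zero the initial point must satisfy a sign condition, which Gaussian initialization meets in high dimension.

We do not treat imbalances far from scalar matrices, and our polynomial exponents are large.

The shadowing constant comes from the numerical analysis of dynamical systems [Chow and Palmer, 1992]. Orvieto and Lucchi [2019] used shadowing to compare optimization algorithms with differential equations. Theorem 3.1 adapts the classical volume computation for a tube about a submanifold [Weyl, 1939; Federer, 1959]. The two-trajectory argument in Theorem 3.2 and the descent accounting in Corollary 3.1 follow Jin et al. [2017, 2021].

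## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm of a matrix or multilinear map. The closed ball of radius $\rho$ about $x$ is $B(x,\rho)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and those named $\kappa,\kappa_0,\kappa_1,\dots$, are absolute.

Let $F:\mathbb R^d\to\mathbb R^d$ be $C^2$, and let $x_0$ have a positive $C^1$ density $\mu$. We use the same letter for its law. Fix a horizon $T$. The trajectory of $x$ is $z(x)=(x_0,\dots,x_T)$, where $x_0=x$ and $x_{t+1}=F(x_t)$. Trajectories are the zeros of
$$\Phi(z)=\big(z_{t+1}-F(z_t)\big)_{t<T}.$$
The derivative of $\Phi$ is
$$\mathcal L_zv=\big(v_{t+1}-DF(z_t)v_t\big)_{t<T}.\tag{1}$$
It is always surjective, and its right inverse of least norm is $\mathcal R_z=\mathcal L_z^T(\mathcal L_z\mathcal L_z^T)^{-1}$. The **shadowing constant** of $x$ is
$$K_T(x)=\|\mathcal R_{z(x)}\|.$$
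The initial vector $v_0$ in (1) is free. So $K_T$ can be small even when nearby trajectories separate exponentially.

For $K,b\ge1$, we call $x$ **$(K,b)$-regular** if

- $K_T(x)\le K$;
- $\|D^2F\|\le b$ on every ball $B(x_t,1)$, $t\le T$;
- $|\nabla\log\mu|\le b$ on $B(x_0,1)$.

### 2.1 Matrix Factorization and Its Invariant Manifolds

Let $X\in\mathbb R^{m\times n}$ with $\|X\|\le1$, and let $k\le\min\{m,n\}$. For $W\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times n}$, put $J=\frac12|X-WS|^2$ and $J^*=\min J$. Define
$$Z=\begin{bmatrix}W\\S^T\end{bmatrix},\quad \hat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\quad \Sigma=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix},\quad \Gamma=Z^TZ,\quad C(Z)=Z^T\Sigma Z.$$
Thus $C(Z)=W^TW-SS^T$. Gradient flow is
$$\dot Z=\hat XZ-\tfrac12Z\Gamma+\tfrac12\Sigma Z\,C(Z).\tag{2}$$
Let $\varphi$ be its time-one map. The flow conserves $C$, and $\dot\Gamma=2Z^T\hat XZ-\Gamma^2+C^2$. Hence $\lambda=\|Z\|^2$ satisfies, almost everywhere,
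$$\dot\lambda\le2\lambda-\lambda^2+\|C\|^2.\tag{3}$$

On the convex set $\mathcal V=\{Z:\|Z\|\le6\}$,
$$|\nabla J|=O(\sqrt k),\qquad \|\nabla^2J\|+\|D^3J\|=O(1).\tag{4}$$
By (3), a solution with $\|Z(0)\|\le4$ stays in $\|Z\|\le5$. Therefore $\|D\varphi\|+\|D^2\varphi\|=O(1)$ on $\|Z\|\le4$.

On $\mathcal M_{cI}=\{Z:C(Z)=cI\}$, equation (2) becomes
$$\dot Z=LZ-\tfrac12Z\Gamma,\qquad L=\hat X+\tfrac c2\Sigma.\tag{5}$$
Its solutions have the form
$$Z(t)=e^{tL}Z(0)Q(t),\qquad \dot Q=-\tfrac12Q\Gamma,\quad Q(0)=I.\tag{6}$$
So the column space of $Z$ moves under a linear flow. This is the structure behind the known Riccati solutions [Fukumizu, 1998; Tarmoun et al., 2021; Dominé et al., 2024].

## 3 Escape Analysis

We first compare noiseless and noisy trajectories of an arbitrary map. We then bound the shadowing constant near $\mathcal M_{cI}$ and combine the two results.

### 3.1 Trajectories and Their Noisy Neighbors

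The **$\zeta$-noisy iteration** is $y_0\sim\mu$, $y_{t+1}=F(y_t)+\xi_t$, with independent $\xi_t$ uniform on $B(0,\zeta)$.

**Theorem 3.1.** Let $\mathcal B$ be a Borel set of $(K,b)$-regular points, and let $0<\zeta\le(4db^2K^2T^2)^{-1}$. Let $\mathcal E$ be a Borel set containing every sequence within distance $K\zeta\sqrt T$ of some $z(x)$ with $x\in\mathcal B$. Then
$$\mu(\mathcal B)\le8\,\Pr\big[(y_0,\dots,y_T)\in\mathcal E\big].$$

*Proof.* Put $\sigma=\zeta\sqrt T$, so that $b^2K^2\sigma\le1/(4d)$. Let $\Xi$ be the product of $T$ balls in $\mathbb R^d$, centered at zero, of radius $(1-\frac1{2dT})\zeta$. Consider the $C^1$ map
$$G(x,\xi)=z(x)+\mathcal R_{z(x)}\xi .$$
It sends $\mathcal B\times\Xi$ into $\mathcal E$. Within distance one of a regular trajectory, $\|D^2\Phi\|\le b$.

(i) *$G$ is injective on $\mathcal B\times\Xi$.* Suppose $z+w=z'+w'$, where $z,z'$ are trajectories from $\mathcal B$, $w=\mathcal R_z\xi$ and $w'=\mathcal R_{z'}\xi'$. Then $v=z'-z$ has $|v|\le2K\sigma\le1$. Since $\Phi(z)=\Phi(z')=0$, Taylor's theorem gives $|\mathcal L_zv|\le\frac b2|v|^2$.

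The map $\mathcal R_z\mathcal L_z$ is the orthogonal projector onto the range of $\mathcal R_z$. Hence
$$|\langle v,w\rangle|=|\langle\mathcal R_z\mathcal L_zv,w\rangle|\le\tfrac12bK^2\sigma|v|^2 .$$
The same bound holds for $w'$. So $|v|^2=\langle v,w-w'\rangle\le\frac14|v|^2$. Thus $z=z'$, and then $\xi=\xi'$.

(ii) *$|\det DG|\ge\frac12$ on $\mathcal B\times\Xi$.* The linear map $v\mapsto(v_0,\mathcal L v)$ has determinant one. Its composition with $[\,Dz,\ \mathcal R\,]$ is block triangular with identity diagonal blocks. So $\det[\,Dz,\ \mathcal R\,]=1$.

Since $\mathcal L\,Dz=0$ and $\mathcal L\mathcal R=I$, we can write
$$DG=(I+\mathcal N)[\,Dz,\ \mathcal R\,],\qquad \mathcal Nv=D\mathcal R\big[(I-\mathcal R\mathcal L)v\big]\xi .$$
The variation of $\mathcal R$ is
$$\delta\mathcal R=(I-\mathcal R\mathcal L)\,\delta\mathcal L^T\,\mathcal R^T\mathcal R-\mathcal R\,\delta\mathcal L\,\mathcal R .$$
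Therefore $\|\mathcal N\|\le2bK^2\sigma\le1/(2d)$. The rank of $\mathcal N$ is at most $\dim\ker\mathcal L=d$. Hence $|\det(I+\mathcal N)|\ge(1-\frac1{2d})^d\ge\frac12$.

(iii) *Comparison of densities.* The noisy sequence has density $\mu(z_0)\operatorname{vol}(B(0,\zeta))^{-T}$ at every $z$ for which all blocks of $\Phi(z)$ have norm at most $\zeta$. The point $G(x,\xi)$ has this property, because
$$|\Phi(G(x,\xi))-\xi|\le\tfrac12bK^2T\zeta^2\le\frac{\zeta}{2dT}.$$
At the first block of $G(x,\xi)$, the density $\mu$ is at least $e^{-bK\sigma}\mu(x)\ge\frac12\mu(x)$. By (i), (ii) and a change of variables,
$$\Pr[y\in\mathcal E]\ge\tfrac14\,\mu(\mathcal B)\Big(1-\frac1{2dT}\Big)^{dT}\ge\tfrac18\,\mu(\mathcal B).\qquad\square$$

The noise level in Theorem 3.1 is polynomially small. This costs little, since escape times depend only on its logarithm.

### 3.2 Stalling near Strict Saddles

Fix $\gamma>0$, an integer $\tau\ge1$ and $\rho\in(0,1]$. A ball is **repelling** if there is a symmetric positive semidefinite $A$ with $\|A\|\ge e^\gamma$ such that $\|DF-A\|\le1/(4\tau)$ on the ball. A trajectory **stalls** if, for some $t\le T-\tau-1$, the ball $B(x_t,3\rho)$ is repelling and $x_{t+1},\dots,x_{t+\tau+1}\in B(x_t,\rho)$.

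**Theorem 3.2.**
$$\Pr\big[x_0\text{ is }(K,b)\text{-regular and its trajectory stalls}\big]\le128\,(bdK)^2\,T^3e^{-\gamma\tau}.$$

*Proof.* Take $\zeta=\rho/(4db^2K^2T^2)$, so that $K\zeta\sqrt T\le\rho/4$. Let $\mathcal E_t$ be the event that $B(y_t,2\rho)$ is repelling and contains $y_{t+1},\dots,y_{t+\tau+1}$. Every sequence within $\rho/4$ of a stalling trajectory lies in some $\mathcal E_t$.

To bound $\Pr[\mathcal E_t]$, condition on $y_t$ and on all noise after $\xi_t$. We may assume that $B(y_t,2\rho)$ is repelling. Let $u$ be a unit eigenvector of its matrix $A$ with eigenvalue $\lambda=\|A\|$.

Suppose two values of $y_{t+1}$ differ by $\alpha u$ and both produce $\mathcal E_t$. The ball is convex, so the difference of the two sequences obeys $v_{j+1}=(A+E_j)v_j$, with $v_0=\alpha u$ and $\|E_j\|\le1/(4\tau)$. Expanding the product gives
$$|v_\tau-\lambda^\tau\alpha u|\le\big((\lambda+\tfrac1{4\tau})^\tau-\lambda^\tau\big)|\alpha|\le\tfrac12\lambda^\tau|\alpha|.$$
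Since $|v_\tau|\le4\rho$, we obtain $|\alpha|\le8\rho e^{-\gamma\tau}$.

The ball $B(0,\zeta)$ contains the double cone over its central section. So the ratio of the area of that section to the volume of the ball is at most $d/(2\zeta)$. Integrating along lines parallel to $u$ gives $\Pr[\mathcal E_t]\le4d\rho e^{-\gamma\tau}/\zeta$. Sum over $t$ and apply Theorem 3.1. $\square$

A point is **$\varepsilon$-second-order stationary** for $f$ if $|\nabla f|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt\varepsilon I$ there. In the next result the derivative bounds are normalized by rescaling $x$ and $f$.

**Corollary 3.1.** Let $f$ be $C^3$ with $\|\nabla^2f\|\le1$ and $\|D^3f\|\le1$, and let $F(x)=x-\nabla f(x)$. Let $\varepsilon,\delta\in(0,\frac12]$ and $b,K,\Delta\ge1$. There is a horizon
$$T=O\Big(\frac{\Delta}{\varepsilon^2}\log^4\frac{bdK\Delta}{\varepsilon\delta}\Big)$$
for which the following hold simultaneously with probability at most $\delta$:

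(a) $f(x_0)-\inf f\le\Delta$, and $|\nabla\log\mu|\le b$ on $B(x_0,1)$;

(b) $K_T(x_0)\le KT^2$;

(c) none of $x_0,\dots,x_T$ is $\varepsilon$-second-order stationary.

*Proof.* Let $\tau\ge\varepsilon^{-1/2}$ be an integer. Take $\gamma=\sqrt\varepsilon/2$, $\rho=1/(12\tau)$ and $T=\lceil1200\Delta\tau^4\rceil$. Each step lowers $f$ by at least $\frac12|x_{t+1}-x_t|^2$.

Suppose (a) and (c) hold and the trajectory does not stall. Let $t\le T-\tau-1$. If $|\nabla f(x_t)|>\varepsilon$, the next step lowers $f$ by at least $1/(2\tau^4)$. Otherwise $\nabla^2f(x_t)$ has an eigenvalue below $-\sqrt\varepsilon$, and $B(x_t,3\rho)$ is repelling with $A=I-\nabla^2f(x_t)$. The trajectory then leaves $B(x_t,\rho)$ after some $j\le\tau+1$ steps, and these steps lower $f$ by at least $\rho^2/(2j)$.

In both cases the average decrease per step is at least $1/(1152\tau^4)$. Such blocks cover at least $T-\tau$ steps, which contradicts (a).

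So (a)–(c) imply that $x_0$ is $(KT^2,b)$-regular and stalls. By Theorem 3.2 this has probability at most $\delta$ for some $\tau=O\big(\varepsilon^{-1/2}\log\frac{bdK\Delta}{\varepsilon\delta}\big)$. $\square$

This is the rate that Jin et al. [2017] obtain with noise. Under these smoothness assumptions, a superpolynomial slowdown of plain gradient descent therefore requires a superpolynomial shadowing constant. One simple condition excludes this.

**Lemma 3.1.** For $f$ and $F$ as in Corollary 3.1, suppose $\nabla^2f(x_{t+1})\succeq\nabla^2f(x_t)-I/(4T^2)$ for all $t<T$. Then $K_T(x_0)\le13T^2$.

*Proof.* Put $A_t=I-\nabla^2f(x_t)$, so $0\preceq A_t\preceq2I$. For $p=(p_1,\dots,p_T)$, set $p_0=p_{T+1}=0$ and $e=\mathcal L^Tp$. Then $e_t=p_t-A_tp_{t+1}$ for $0\le t\le T$. We must show $|p|\le13T^2|e|$.

Let $q_t(u)=u^T(A_t-I)u$. Then
$$q_t(A_tu)-q_t(u)=u^T(A_t-I)^2(A_t+I)u\ge|(A_t-I)u|^2 .$$
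Also $q_t(u)\ge q_{t+1}(u)-|u|^2/(4T^2)$ for $t<T$, and
$$|q_t(p_t)-q_t(A_tp_{t+1})|\le|e_t|\,(|p_t|+2|p_{t+1}|).$$
Summing over $t$, the terms $q_t(p_t)$ telescope, and
$$\sum_t|(A_t-I)p_{t+1}|^2\le\frac{|p|^2}{4T^2}+3|e||p|.$$
Finally $|p|^2\le T^2\sum_t|p_t-p_{t+1}|^2$, and $p_t-p_{t+1}=(A_t-I)p_{t+1}+e_t$. Hence $|p|^2\le12T^2|e||p|+4T^2|e|^2$, which gives the claim. $\square$

For matrix factorization we will use the invariant manifolds in place of this condition.

### 3.3 The Manifolds $W^TW-SS^T=cI$

We need three facts about $\mathcal M_{cI}$. The first allows us to project onto it. Note that
$$DC(Z)[V]=Z^T\Sigma V+V^T\Sigma Z,\qquad DC(Z)\big[\tfrac12\Sigma Z\Gamma^{-1}N\big]=N\quad\text{for }N=N^T.\tag{7}$$
In particular, $\mathcal M_{cI}$ is smooth where $Z$ has full rank, with tangent space $\ker DC(Z)$.

**Lemma 3.2.** If $\sigma_{\min}(Z)\ge s$ and $|C(Z)-cI|\le\theta\le s^2/2$, then some $\bar Z\in\mathcal M_{cI}$ has $|\bar Z-Z|\le\theta/s$.

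*Proof.* Fix $N=C(Z)-cI$ and follow $\dot Z=-\frac12\Sigma Z\Gamma^{-1}N$ for unit time. The speed is at most $\theta/s\le s/2$ while $\sigma_{\min}\ge s/2$, so this lower bound persists. By (7), $\dot C=-N$. $\square$

The second fact is a version of the curvature bound of Valavi et al. [2020, Theorem 3.4] for approximate critical points. It needs no spectral gap.

**Lemma 3.3.** There is $\kappa_0>0$ with the following property. Let $Z\in\mathcal M_{cI}$, $\|Z\|\le4$ and $0<\varepsilon\le1$. If $J(Z)\ge J^*+\varepsilon$ and $|\nabla J(Z)|\le\kappa_0(\varepsilon/k)^{3/2}$, then
$$\lambda_{\min}(\nabla^2J(Z))\le-\kappa_0(\varepsilon/k)^2.$$

*Proof.* Write $P=WS$, $E=X-P$, $\omega=|\nabla J|$, $\lambda=\|E\|$ and $\sigma=\sigma_k(P)$. Then $|ES^T|\le\omega$ and $|W^TE|\le\omega$.

(i) Let $\Pi$ range over orthogonal projectors of rank $k$. By the Eckart–Young theorem, $2J^*=|X|^2-\max_\Pi\operatorname{tr}(\Pi XX^T)$. Expanding $X=P+E$ gives
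$$2(J-J^*)\le\max_\Pi\operatorname{tr}\big(\Pi(PP^T+EE^T)\big)-|P|^2+O(\sqrt k\,\omega).$$
Let $U$ hold $k$ leading left singular vectors of $P$. The matrix $PP^T-\sigma^2UU^T$ is positive semidefinite with trace $|P|^2-k\sigma^2$. From the Gram matrix of $[\sigma U,\ E]$,
$$\|\sigma^2UU^T+EE^T\|\le\max\{\sigma^2,\lambda^2\}+\sigma\|U^TE\|,$$
and $\sigma\|U^TE\|\le\|P^TE\|\le4\omega$. Therefore
$$2(J-J^*)\le k(\lambda^2-\sigma^2)_++O(k\omega).$$
Both $\lambda$ and $\sigma$ are $O(1)$. So there is $h=\Omega(\varepsilon/k)$ with $h\le1$, independent of $\kappa_0$, such that $\lambda-\sigma\ge h$ whenever $\kappa_0$ is small. We also take $\kappa_0$ small enough that $\omega\le h^{3/2}/2$.

(ii) Let $u,v$ be leading left and right singular vectors of $E$. Then $|W^Tu|\le\omega/\lambda$ and $|Sv|\le\omega/\lambda$. Since $W^TW=SS^T+cI$, these two matrices have a common unit eigenvector $e$ for their least eigenvalues $\alpha^2$ and $\beta^2$. Moreover $\sigma=\alpha\beta$ and $\alpha,\beta\le4$.

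Put $t^2=(\alpha+h/8)/(\beta+h/8)$, $G=t\,ue^T$ and $H=t^{-1}ev^T$. Then
$$\begin{aligned}D^2J[(G,H)]&=|GS+WH|^2-2\langle E,GH\rangle\\&\le t^2\beta^2+t^{-2}\alpha^2+2\omega^2/\lambda^2-2\lambda\\&\le2\sigma+h+h/2-2\lambda\le-h/2.\end{aligned}$$
Dividing by $|G|^2+|H|^2=O(1/h)$ proves the claim. $\square$

The third fact bounds the shadowing constant of every approximate trajectory near $\mathcal M_{cI}$, however many saddles it passes.

**Lemma 3.4.** There is $\kappa_1$ with the following property. Let $T\ge2$ and $0<s\le1$. Put $p=T/s$ if $c=0$, and $p=T/(s\min\{|c|,1\})$ otherwise. Let $\theta\le p^{-\kappa_1}$. Suppose matrices $Z_0,\dots,Z_T$ and linear maps $M_t$ satisfy $\sigma_{\min}(Z_t)\ge s$, $\|Z_t\|\le3$, and
$$|C(Z_t)-cI|\le\theta,\qquad|Z_{t+1}-\varphi(Z_t)|\le\theta,\qquad\|M_t-D\varphi(Z_t)\|\le\theta .$$
Then $V\mapsto(V_{t+1}-M_tV_t)_{t<T}$ has a right inverse of norm at most $p^{\kappa_1}$.

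*Proof.* We lift the linearized dynamics to a triangular system. Its only exponentially growing block is a fixed symmetric operator.

(i) *Coordinates.* Let $\mathfrak o=\{Y:\Sigma Y+Y^T\Sigma=0\}$.

- If $c=0$, put $\mathfrak g=\mathfrak o$, $\mathfrak b=\mathbb R^{k\times k}$ and $h_Z(Y)=YZ$.
- If $c\ne0$, let $\mathfrak g$ be all square matrices of order $m+n$, let $\mathfrak b$ be the skew $k\times k$ matrices, and put $h_Z(Y)=YZ-\frac1{2c}ZZ^T(\Sigma Y+Y^T\Sigma)Z$.

For a full-rank $Z\in\mathcal M_{cI}$, (7) shows that $h_Z(Y)$ is tangent for all $Y\in\mathfrak g$. It also shows that $ZB$ is tangent exactly when $B\in\mathfrak b$. For symmetric $N$, $Y\in\mathfrak g$ and $B\in\mathfrak b$, define
$$\Pi_Z(N,Y,B)=\tfrac12\Sigma Z\Gamma^{-1}N+h_Z(Y)+ZB .$$

Every tangent vector $V$ equals $h_Z(Y)$ for some $Y\in\mathfrak o$. To see this, put $U=\Sigma V$ and $Z^+=\Gamma^{-1}Z^T$. The matrix $Z^TU$ is skew, so
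$$\Sigma Y=UZ^+-(Z^+)^TU^T-(Z^+)^T(Z^TU)Z^+$$
is skew. It satisfies $YZ=V$ and $|Y|\le3|V|/\sigma_{\min}(Z)$.

Assume from now on that $\sigma_{\min}(Z)\ge s/2$ and $\|Z\|\le5$. By (7) and the last paragraph, $\Pi_Z$ has a right inverse of norm $p^{O(1)}$. The norm of $\Pi_Z$ and its local Lipschitz constant in $Z$ are also $p^{O(1)}$.

(ii) *Triangular form.* Let $Z\in\mathcal M_{cI}$ with $\|Z\|\le4$, and suppose $Z'=\varphi(Z)$ also has $\sigma_{\min}(Z')\ge s/2$. We claim that
$$D\varphi(Z)\,\Pi_Z=\Pi_{Z'}\,\mathcal A_Z,\qquad\mathcal A_Z=\begin{bmatrix}I&0&0\\ *&\mathcal D&0\\0&*&\mathcal T_Z\end{bmatrix},\qquad\mathcal DY=e^LYe^{-L},\tag{8}$$
where the starred blocks have norm $p^{O(1)}$. The map $\mathcal D$ preserves $\mathfrak g$, because $L\in\mathfrak o$ when $c=0$.

For the first column, conservation of $C$ and (7) show that $D\varphi[\frac12\Sigma Z\Gamma^{-1}N]$ differs from $\Pi_{Z'}(N,0,0)$ by a tangent vector. Now apply (i).

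For the second column, differentiate (6) along a curve in $\mathcal M_{cI}$ with velocity $h_Z(Y)$. The result is $(\mathcal DY)Z'$ plus a matrix whose columns lie in the range of $Z'$. Hence
$$D\varphi[h_Z(Y)]-h_{Z'}(\mathcal DY)=Z'B$$
for some $B$. The left side is tangent, so $B\in\mathfrak b$. Also $|B|\le p^{O(1)}|Y|$.

For the third column, substitute $Z(t)B(t)$ into the linearization of (5). This gives
$$\dot B=-\tfrac12(B+B^T)\Gamma ,$$
and $\mathcal T_Z$ is the time-one map of this equation. The matrix $B_s=B+B^T$ obeys $\dot B_s=-\frac12(B_s\Gamma+\Gamma B_s)$, so $|B_s|$ does not increase. In unit time $B$ changes by $O(|B_s|)$. Therefore any product of at most $T$ maps $\mathcal T_Z$, at arbitrary base points, has norm $O(T)$.

(iii) *Solving the lifted system.* By Lemma 3.2, choose $\bar Z_t\in\mathcal M_{cI}$ within $\theta/s$ of $Z_t$. Then $|\bar Z_{t+1}-\varphi(\bar Z_t)|=O(\theta/s)$, so (ii) applies at each $\bar Z_t$ with $t<T$. Given a forcing sequence $e$, use (i) to choose $\tilde e_t$, linear in $e_t$, with $\Pi_{\bar Z_{t+1}}\tilde e_t=e_t$. We solve
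$$u_{t+1}=\mathcal A_{\bar Z_t}u_t+\tilde e_t$$
one block at a time.

Solve the first block forward from zero. For the second, note that $\mathcal D$ is symmetric and positive definite on $\mathfrak g$. Solve forward from zero on its eigenspaces with eigenvalue at most one, and backward from zero at time $T$ on the others. Only contractions occur in these sums. Finally, solve the third block forward from zero, using the bound on products in (ii). The solution is linear in $e$ and satisfies $|u|\le p^{O(1)}|e|$.

(iv) *Returning to $Z$.* Put $V_t=\Pi_{\bar Z_t}u_t$. By (8),
$$V_{t+1}-M_tV_t-e_t=\big(\Pi_{\bar Z_{t+1}}-\Pi_{\varphi(\bar Z_t)}\big)\mathcal A_{\bar Z_t}u_t+\big(D\varphi(\bar Z_t)-M_t\big)V_t .$$
This error has norm at most $p^{O(1)}\theta|e|\le\frac12|e|$ when $\kappa_1$ is large. A Neumann series corrects $e\mapsto V$ to an exact right inverse of norm $p^{O(1)}$. $\square$

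### 3.4 Perturbed Matrix Factorization

Given $a,r>0$, call $Z$ **admissible** if $\sigma_{\min}(Z)\ge a$, $\|Z\|\le2$, and there is $c\in\mathbb R$ such that
$$|C(Z)-cI|\le r,\qquad\text{and either }\ |c|\ge a^2\ \text{ or }\ Z^T\hat XZ\succeq-rI.\tag{9}$$
The second requirement prevents a rapid loss of rank near $\mathcal M_0$.

**Theorem 3.3.** There is $\kappa$ with the following property. Let $\|X\|\le1$, $a,\varepsilon,\delta\in(0,\frac12]$ and $b\ge1$. Put
$$\ell=\log\frac{b(m+n)}{a\varepsilon\delta},\qquad r=\Big(\frac{a\varepsilon}{k\ell}\Big)^{\kappa}.$$
Let $g$ be a $C^3$ function and $\mu$ a positive $C^1$ density such that, on $\mathcal V$,
$$|\nabla g|\le r,\qquad\|\nabla^2g\|\le r,\qquad\|D^3g\|\le b,\qquad|\nabla\log\mu|\le b.\tag{10}$$
Run gradient descent on $J+g$ from $Z_0\sim\mu$, with a step size $\eta\le r/\sqrt k$ such that $1/\eta$ is an integer. Let $Z_t$ denote the iterate after $t/\eta$ steps. Then there is an integer $T=O(k^9\varepsilon^{-8}\ell^4)$ for which
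$$\Pr\big[Z_0\text{ is admissible and }J(Z_T)>J^*+\varepsilon\big]\le\delta .$$

For $\eta=1/\lceil\sqrt k/r\rceil$, the number of steps is polynomial in $k$, $1/a$, $1/\varepsilon$ and $\ell$.

*Proof.* Set
$$\gamma=\frac{\kappa_0\varepsilon^2}{8k^2},\qquad\tau=\Big\lceil\frac{\kappa_4\ell}\gamma\Big\rceil,\qquad\rho=\frac{\kappa_2}\tau,\qquad T=\lceil\kappa_3k\tau^4\rceil,\qquad s=\frac a{10\sqrt T}.$$
We choose $\kappa_2$ small, and then $\kappa_3$, $\kappa_4$ and $\kappa$ large, in that order. Every smallness condition on $r$ below has the form $r\le(a/T)^{O(1)}$, so it holds for large $\kappa$.

Let $F$ be the composition of $1/\eta$ gradient steps. By (4), (10) and the usual Gronwall estimates for Euler's method and its variational equations, on $\|Z\|\le4$ we have
$$|F-\varphi|+\|DF-D\varphi\|=O(r),\qquad\|D^2F\|=O(b).\tag{11}$$
Fix an admissible $Z_0$.

(i) *Confinement.* We show that for all $t\le T$,
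$$\|Z_t\|\le3,\qquad|C(Z_t)-cI|\le\theta=O(rT),\qquad\sigma_{\min}(Z_t)\ge s.\tag{12}$$
If $\|Z\|\le3$ and $\|C(Z)\|\le5$, then (3) gives $\|\varphi(Z)\|^2\le7$. By (11), $\|F(Z)\|\le3$ and $|C(F(Z))-C(Z)|=O(r)$. Induction proves the first two bounds. If $|c|\ge a^2$, the third follows from $\Gamma\succeq\pm C$.

Otherwise, suppose the third bound holds through time $t$. Project $Z_0,\dots,Z_t$ to $\bar Z_0,\dots,\bar Z_t\in\mathcal M_{cI}$ by Lemma 3.2. The unit flow segments from these points form a path with jumps of size $O(\theta/s)$. At each jump $\sigma_{\min}\ge s/2$.

Let $\nu(Z)$ be the minimum of the Rayleigh quotient of $L$ over the range of $Z$. The Rayleigh quotient of $e^{tL}u$ is nondecreasing in $t$. So by (6), $\nu$ is nondecreasing along each segment. Each jump lowers it by at most $O(\theta/s^2)$, and (9) gives $\nu(Z_0)\ge-O(r/a^2)$. Thus $\nu\ge-1/T$ along the path.

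On each segment $\dot\Gamma=2Z^TLZ-\Gamma^2$. Hence $w=\sigma_{\min}(Z)^{-2}$ satisfies $\dot w\le2w/T+1$ almost everywhere. Each jump changes $w$ by at most one. Therefore
$$w\le e^2(a^{-2}+2T)\le(2s)^{-2}.$$
Since $Z_{t+1}$ is within $O(\theta/s)$ of $\varphi(\bar Z_t)$, we get $\sigma_{\min}(Z_{t+1})\ge s$. This proves (12).

(ii) *Regularity.* Put $c_0=(s/T)^{\kappa_1}/(2\sqrt k)$. If $|c|\le c_0$, then $|C(Z_t)|\le(s/T)^{\kappa_1}$, and we apply Lemma 3.4 with the manifold $\mathcal M_0$. If $|c|>c_0$, we apply it with $\mathcal M_{cI}$. In both cases $M_t=DF(Z_t)$ and $p\le(T/a)^{O(1)}$. With (10) and (11), this shows that $Z_0$ is $(K,O(b))$-regular for some $K=(T/a)^{O(1)}$.

(iii) *Failure implies stalling.* Suppose $J(Z_T)>J^*+\varepsilon$. Let $d_t=J(Z_t)-J(\varphi(Z_t))$. This is the integral of $|\nabla J|^2$ along the unit flow segment from $Z_t$. By (4) and (11),
$$J(Z_{t+1})\le J(Z_t)-d_t+O(\sqrt k\,r).$$
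So $J(Z_t)>J^*+3\varepsilon/4$ for every $t\le T$. Both $W_0S_0$ and an optimal product have rank at most $k$ and bounded operator norm. Hence $J(Z_0)-J^*=O(k)$, and $\sum_td_t=O(k)$.

For large $\kappa_3$, some window of $\tau+1$ consecutive indices therefore has $\sum d_j\le\rho^2/(4(\tau+1))$. Let $t$ be its first index. We have $|Z_{j+1}-Z_j|\le\sqrt{d_j}+O(r)$, so Cauchy–Schwarz gives
$$Z_{t+1},\dots,Z_{t+\tau+1}\in B(Z_t,\rho).$$

It remains to show that $B(Z_t,3\rho)$ is repelling. By (4), $|\nabla J|$ changes by a bounded factor along a unit flow segment. So $|\nabla J(Z_t)|=O(\rho)$, and $\rho\le\gamma/\kappa_4$. For large $\kappa_4$ we can apply Lemma 3.3, with $\varepsilon/2$, at the projection of $Z_t$ given by Lemma 3.2. This yields $\lambda_{\min}(\nabla^2J(Z_t))\le-\gamma$.

Put $A=\exp(-\nabla^2J(Z_t))$, so that $\|A\|\ge e^\gamma$. Unit flow segments starting in $B(Z_t,3\rho)$ stay within $O(\rho)$ of $Z_t$. On this ball, therefore,
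$$\|DF-A\|=O(\rho+r)\le\frac1{4\tau}$$
when $\kappa_2$ is small. So the trajectory stalls.

(iv) *Probability.* By (ii), (iii) and Theorem 3.2 with $d=(m+n)k$, the probability in question is at most
$$O\big((bdK)^2T^3\big)\,e^{-\kappa_4\ell}.$$
The logarithm of the prefactor is $O(\ell+\log\kappa_4)$. So the bound is at most $\delta$ for large $\kappa_4$. $\square$

**Corollary 3.2.** Let $W_0$ and $S_0$ have independent $N(0,\alpha^2/m)$ and $N(0,\beta^2/n)$ entries, with $\alpha,\beta\in[a,1]$. Take $b\ge6\sqrt k(m+n)/a^2$, and let $X,g,r,\eta,T$ be as in Theorem 3.3. If $\min\{m,n\}\ge r^{-3}$, then $J(Z_T)\le J^*+\varepsilon$ with probability at least $1-2\delta$.

*Proof.* The Gaussian density satisfies (10). Consider the entries of $W_0^TW_0-\alpha^2I$, $S_0S_0^T-\beta^2I$ and $W_0^TXS_0^T$. With probability at least $1-\delta$, all of them are $O\big(\sqrt{\ell/\min\{m,n\}}\big)$. For the first two matrices this is Bernstein's inequality. For the third, condition on $S_0$ and use the Gaussian tail bound.

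The three matrices then have norm $O(k\sqrt\ell\,r^{3/2})$, which is at most $r/2$ for large $\kappa$. So $Z_0$ is admissible with $c=\alpha^2-\beta^2$. $\square$

The perturbation $g$ need not be random, symmetric, or a function of $WS$. We give two familiar cases.

- **Nearly white inputs.** Let the objective be $\frac12\operatorname{tr}\big((X-WS)\Psi(X-WS)^T\big)$ for an input covariance $\Psi$. The first three derivatives of $g$ on $\mathcal V$ are $O(\sqrt k\,\|\Psi-I\|)$.
- **Matrix sensing.** Let the objective be $\frac12|\mathcal S(X-WS)|^2$, with $\operatorname{rank}X\le k$. Let the linear map $\mathcal S$ have restricted isometry constant $\delta_{4k}$. By polarization, the first three derivatives of $g$ on $\mathcal V$ are $O(\sqrt k\,\delta_{4k})$. Here $J$ measures the recovery error.

The Hessian condition in (10) cannot be dropped. Take $k=1$ and $X=e_1e_1^T$. Let $\chi$ be a smooth compactly supported function equal to one on $[-1,1]$, and put
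$$g=W_1S_1\,\chi(W_1/h)\,\chi(S_1/h).$$
Then $|\nabla g|=O(h)$. Where $|W_1|,|S_1|\le h$, the objective is $\frac12+\frac12|W|^2|S|^2$, and small gradient steps shrink every coordinate. A trajectory starting there never leaves, and has $J\ge\frac12-h^2$ although $J^*=0$. The Gaussian initialization starts there with probability tending to one when $h\sqrt{\min\{m,n\}}\to\infty$. So a bound on $\nabla g$ alone would have to shrink like a power of the dimension.

## 4 Conclusion

Negative curvature determines how quickly a displacement from a saddle grows. The shadowing constant controls whether the initial randomness still supplies such a displacement after earlier saddles have been passed. When it is polynomial, a smooth random initialization does the work of injected noise.

For matrix factorization, the manifolds $\mathcal M_{cI}$ provide both ingredients. This gives an escape bound near their admissible points that is polylogarithmic in the dimension and stable under arbitrary $C^2$-small perturbations. The argument uses the linear motion of the column space, which is not available for a general imbalance. Whether the shadowing constant is typically small on every $\mathcal M_C$ is not settled here.
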